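# Firing Noise versus Random Wiring: Clustering with a Fixed Projection in Spiking Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hitron, Lynch, Musco and Parter showed that a spiking network can cluster a stream of binary patterns with a number of neurons that does not depend on the input dimension. Their network has both randomly drawn input synapses and randomly firing neurons. We ask how much can be done with firing noise alone, and determine the answer up to constant factors.

Let $H=\log\binom np$ be the entropy of a pattern with $p$ active inputs out of $n$. Over a wide range of parameters, the smallest network with fixed synapses that clusters within $t$ rounds, with failure probability $2^{-L}$, has

$$\Theta\!\left(\frac Ht+\Big(\frac{H^2L}{t}\Big)^{1/3}+\sqrt H\right)$$

neurons. The lower bound allows arbitrary real weights and arbitrarily long running times. It also allows every synapse that does not leave an input neuron to be random. For constant failure probability, we show that drawing the input synapses from a list of $R$ matrices has precisely the effect of replacing $H$ by $H/R$. Thus a random projection is necessary for dimension-independent clustering.

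**Keywords and phrases** spiking neural networks, clustering, random projection, time-space tradeoffs, lower bounds

## 1 Introduction

In the *neural clustering problem* of Hitron, Lynch, Musco and Parter [6], a network sees high-dimensional patterns one after another. It must label each with one of $k$ output neurons, so that similar patterns share a label and dissimilar patterns do not. The size and processing time of the network in [6] are independent of the input dimension. Its first layer is a random projection, as in the olfactory system of the fruit fly [4].

That network has two sources of randomness: its wiring, which is drawn once, and its firing, which is noisy in every round. It is natural to ask whether the first is needed.

> *How many neurons does clustering require if the projection is fixed, and designed as well as possible?*

One might expect the cost to be small. By Newman's argument [11], an ordinary algorithm needs only $O(\log H)$ coin flips to choose a good hash function for $H$-bit inputs. A spiking network can generate and store that many coins with $O(\log H)$ neurons. We show that the true cost is polynomial in $H$, and that it passes through three regimes as the processing time grows.

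### 1.1 Our Results

**The Neural Clustering Problem.** We use the problem of [6], with its timing conventions made explicit. A *pattern* is a vector in $\{0,1\}^n$ with exactly $p$ ones, and $\mathcal{RD}(X,Y)=\|X-Y\|_1/p$. A *presentation* is a maximal interval of rounds with the same input. A round is *settled* if it comes at least $t_p$ rounds after the start of its presentation. A *window* is an interval of $t_m$ rounds.

▶ **Definition 1** (Input Condition). *An input sequence is well-behaved if:*

- *Every presentation lasts more than $t_p$ rounds.*
- *For every window there are at most $k$ patterns, called centers, at pairwise relative distance at least $\Delta$, such that each input in the window is within relative distance $\Delta/\alpha$ of a center.*

▶ **Definition 2** (Clustering Network). *A clustering network satisfies the following with probability at least $1-\delta$, for every fixed well-behaved sequence and every fixed window.*

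- *Exactly one output fires in each settled round of the window.*
- *Two such rounds have the same output if their inputs have $\mathcal{RD}\le\Delta/\alpha$.*
- *Two such rounds have different outputs if their inputs have $\mathcal{RD}\ge\Delta$.*

The probability is over both wiring and firing. The *size* of a network is its number of non-input neurons.

▶ **Definition 3** (Projections). *The projection of a network is the matrix of weights leaving its input neurons. A network has $R$ projections if this matrix takes at most $R$ values. All other weights and all biases may be arbitrarily random.*

Logarithms are base two, and we set

$$H=\log\binom np,\qquad L=\log(1/\delta).$$

Throughout we assume $p\le n/2$, $H\ge2$, $k\ge2$, $0<\Delta\le1/2$, $\alpha\ge1000$, $\delta\le1/4$ and $t_m\ge120t_p$. The letter $C$ denotes a sufficiently large absolute constant.

▶ **Theorem 4** (Fixed Projection). *Suppose that $t_p\ge C\log H$, that $t_m/t_p\le120/\delta$, and that $k^2+(k+\log H)L\le\sqrt H$. The minimum size of a clustering network with one projection is*

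$$\Theta\!\left(\frac H{t_p}+\Big(\frac{H^2L}{t_p}\Big)^{1/3}+\sqrt H\right).$$

*The implied constants are absolute, and the bound is attained by a network with no random weights or biases.*

The answer does not depend on $\Delta$. Its three regimes are as follows.

| Processing time | Optimal size | Obstacle |
|---|---|---|
| $t_p\le\sqrt{H/L}$ | $H/t_p$ | A neuron reveals one bit of its potential per round. |
| $\sqrt{H/L}\le t_p\le L\sqrt H$ | $(H^2L/t_p)^{1/3}$ | About $L$ potentials must be read precisely, and few fit in memory at once. |
| $t_p\ge L\sqrt H$ | $\sqrt H$ | A network of size $N$ can resolve only $O(N)$ bits per potential. |

Our second theorem measures the value of each random bit in the wiring.

▶ **Theorem 5** (Few Projections). *Fix $k$, $\delta$ and the ratio $t_m/t_p$. For $t_p\ge C\log H$ and $R\le H/\log^2H$, the minimum size of a clustering network with $R$ projections is*

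$$\Theta\!\left(\frac{H}{Rt_p}+\sqrt{\frac HR}\right).$$

The lower bound $\Omega(\sqrt{H/R})$ holds for every $R$ and $t_p$. Hence a network of bounded size needs at least $\log H-O(1)$ random bits *in its projection*. Randomness elsewhere cannot replace them.

Our construction uses exponentially large weights, and its fixed projection is obtained by the probabilistic method. We do not determine the optimal size for $t_p<C\log H$, or when $R$ and $1/\delta$ both grow.

### 1.2 Comparison to Previous Work

#### 1.2.1 Randomness in Spiking Networks

The closest work is that of Lynch, Musco and Parter [10], who proposed simulating a random synapse by reading a random input coordinate. Their indexing network, the neuro-RAM, uses $O(n/t)$ neurons and $t\le\sqrt n$ rounds, and they prove an $\Omega(n/(t\log^2n))$ lower bound for indexing. They use it to distinguish equal from $\epsilon$-far patterns, presented simultaneously, with $O(\sqrt n\log n/\epsilon)$ neurons.

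Our construction borrows their idea of packing many bits into one potential and decoding them successively. We also use their representation of firing noise by random thresholds. Their lower bound does not apply to clustering, which never requires recovering an input coordinate.

Hitron, Musco and Parter [7] implement linear sketches and other streaming algorithms using random weights, and give a module for decoding potentials. Their lower bounds come from streaming space, so they count the information that a network stores. Our bounds concern access to the input, and they apply even when the network has only two short fingerprints to store.

#### 1.2.2 Connections to Sketching and Time-Space Tradeoffs

The first and last terms of Theorem 4 have counterparts, with additional logarithms of the running time, in the VC-dimension bounds of Koiran and Sontag [8] for recurrent threshold networks. We know of no counterpart to the middle term. Its proof cuts time into blocks, following Borodin and Cook [3], and analyzes each block against a $k$-d tree [1] built on the potentials.

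To remove the running time from the last term, we use the fact that discounted quantities in a Markov chain are rational functions, as in [2], together with Warren's theorem [12]. Our projection adapts the random parity tests of Kushilevitz, Ostrovsky and Rabani [9] to integer addition with carries. The extension to $R$ projections uses the standard existence argument for samplers; see [13].

## 2 Computational Model and Preliminaries

**The SNN Model.** The state of the $N$ non-input neurons in round $\tau$ is $s^\tau\in\{0,1\}^N$, with $s^0=0$. A *wiring* consists of a projection $A\in\mathbb R^{N\times n}$, internal weights $W\in\mathbb R^{N\times N}$ and biases $\beta\in\mathbb R^N$. If the input in round $\tau-1$ is $X$, then each neuron $v$ fires in round $\tau$ independently with probability

$$\sigma\big((AX)_v+(Ws^{\tau-1})_v-\beta_v\big),\qquad \sigma(z)=\frac1{1+e^{-z}}. \tag{1}$$

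This is the model of [6], with the temperature absorbed into the weights. In that model inputs are excitatory, and the outgoing weights of each neuron have one sign. Our construction obeys these rules, and our lower bounds do not need them. We allow negative biases, since a bias $-a$ can be replaced by a weight $a/p$ from every input.

**Protocols.** A *query on $v$* asks whether $(AX)_v\ge\theta$ for some real $\theta$. A *$b$-round protocol* makes one query on every $v\in[N]$ in each round, with thresholds determined by the answers from earlier rounds. Its *transcript* is the list of answers.

Let $\xi_{v,\tau}$ be independent random variables with distribution function $\sigma$. Rule (1) can be realized by letting $v$ fire exactly when

$$(AX)_v\ge\beta_v-(Ws^{\tau-1})_v+\xi_{v,\tau}.$$

Write $\omega=(A,W,\beta,\xi)$. For fixed $\omega$, the network on a constant input $X$ is a protocol. We call its transcript the *run* of $X$.

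The following standard packing bound is proved in Appendix A.

▶ **Lemma 6.** *There is a set $F$ of $8^D$ patterns, where $D=\lfloor H/72\rfloor$, at pairwise relative distance at least $1/2$.*

▶ **Lemma 7** (Runs Must Differ). *Let $T=2t_p+1$. In a clustering network, distinct $X,Y\in F$ have the same $T$-round run with probability at most $2\delta$ over $\omega$.*

**Proof.** Compare the constant sequence $X$ with the sequence that presents $X$ in rounds $0,\dots,t_p$ and $Y$ afterwards. Both are well-behaved. If the runs of $X$ and $Y$ coincide, then by induction the two sequences produce the same states through round $T$. But the outputs in rounds $t_p$ and $T$ must agree for the first sequence and differ for the second. So the network fails on at least one of them. ◀

## 3 Lower Bounds

▶ **Theorem 8.** *Let a clustering network have size $N$ and $R$ projections, and let $h=H/R$. Then:*

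1. *$N=\Omega\big(h/(t_p+\log(2+h))\big)$.*
2. *$N=\Omega(\sqrt h)$.*
3. *If $R=1$ and $L\le\sqrt H$, then $N=\Omega\big((H^2L/t_p)^{1/3}\big)$.*

All three statements are trivial for bounded $H$. We therefore assume $H\ge144$, so that $D\ge H/144$.

### 3.1 Short Processing Times

We build one partition of $F$, depending only on the projection, that nearly determines the transcript of every short protocol.

**The Partition.** Fix $A$. For each $v$, order $F$ by the value of $(AX)_v$, breaking ties in a fixed way. To *split* a cell on $v$ is to divide it into eight equal parts that are consecutive in this order. Starting from $F$, we can split $D$ times. A query is *open* on a cell if both answers occur in that cell, and *closed* otherwise. We use two facts.

- **(F1)** After a cell is split on $v$, a query on $v$ is open on at most one of the parts.
- **(F2)** A query that is closed on a cell is closed on all its subsets.

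A *level* splits every cell on $v=1$, then on $v=2$, and so on up to $N$. Let $\mathcal P_d$ be the partition after $d$ levels. It has $8^{dN}$ cells of equal size.

▶ **Lemma 9** (Few Transcripts per Cell). *Fix a $b$-round protocol and let $J=\lfloor\log(Nb)\rfloor+2$. If $d\ge b+J$ and $dN\le D$, then the pair*

$$(\text{cell of }X\text{ in }\mathcal P_d,\ \text{transcript of }X)$$

*takes at most $J\,|\mathcal P_d|$ values as $X$ ranges over $F$.*

**Proof.** Fix $X$. For $0\le j\le J$, let $U_j$ count the pairs $(\tau,v)\in[b]\times[N]$ for which the round-$\tau$ query on $v$ is open on the cell of $X$ just after the split on $v$ in level $j+\tau$.

Some $j\in[J]$ satisfies $U_{j-1}\le2U_j$. Otherwise $U_{J-1}\le Nb/2^{J-1}<1$, so $U_{J-1}=0$, and then $j=J$ satisfies the inequality after all. Fix such a $j$.

We encode the pair by going through the $dN$ splits in order. The decoder knows $j$ and keeps track of the current cell. Outside levels $j+1,\dots,j+b$, we write three bits per split to name the part containing $X$.

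At the start of level $j+\tau$, the decoder will know the answers from rounds before $\tau$, and hence the queries of round $\tau$. At the split on $v$ in this level, consider the round-$\tau$ query on $v$.

- If it is already closed, write three bits for the part. The decoder knows the answer.
- If it is open but the split closes it, write a flag $0$ and three bits for the part. The new cell determines the answer.
- If it is still open after the split, write a flag $1$ and the answer. By (F1), the decoder knows the part.

The third case occurs $U_j$ times. By (F2), at most $U_{j-1}$ flags are written. The total length is therefore at most

$$3dN+U_{j-1}-2U_j\le3dN.$$

Pad the string to length $3dN$. Together with $j$ it determines the pair, so there are at most $J\,2^{3dN}$ pairs. ◀

▶ **Corollary 10.** *If $(b+2J)N\le D$, then for at least a $15/16$ fraction of $X\in F$, the transcript is constant on the cell of $X$ in $\mathcal P_{b+2J}$.*

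**Proof.** Take a cell of $\mathcal P_{b+J}$ and a transcript occurring in it. The transcript specifies $Nb$ queries. By (F1) and (F2), each of them stays open through $J$ more levels for at most an $8^{-J}$ fraction of the cell.

Summing with Lemma 9, the fraction of $X$ that have one of their own queries open on their final cell is at most

$$J\cdot Nb\cdot8^{-J}\le2^{J-1}2^{J-1}8^{-J}\le1/16.$$

If all queries of $X$ are closed on its cell, then by induction on the rounds every point of the cell has the same transcript. ◀

**Proof of Theorem 8(1).** Take $b=T$ and the corresponding $J$. We claim that

$$RN(T+2J)\ge D. \tag{2}$$

Suppose not. Form $\mathcal P_{T+2J}$ for each of the $R$ projections and take the common refinement. It has at most $8^{D-1}$ classes. Hence at least a $7/8$ fraction of $X\in F$ can be assigned a partner $X'\ne X$ in the same class.

For every $\omega$, Corollary 10 shows that at least a $7/8-1/16>1/2$ fraction of $X$ have a partner and share its run. Averaging over $\omega$ contradicts Lemma 7. This proves (2).

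If $N\ge h$ there is nothing more to prove. Otherwise $T+2J=O(t_p+\log(2+h))$, and (2) gives the result. ◀

### 3.2 Arbitrarily Long Processing Times

Given enough time, a noisy neuron can estimate its potential to any precision from its firing rate, so counting transcripts no longer suffices. We instead present each pattern for a geometrically distributed time. The response of the network then becomes a rational function whose degree does not depend on $t_p$.

▶ **Fact 11** (Warren [12]; see [5] for this form). *If $\ell\ge N$, then $\ell$ real polynomials of degree at most $d$ in $N$ variables realize at most $(8ed\ell/N)^N$ sign vectors in $\{-1,0,1\}^\ell$.*

**Proof of Theorem 8(2).** Let $S=2^N$ and $\gamma=1-1/(20t_p)$. For a given wiring, let $P_X$ be the $S\times S$ transition matrix under input $X$, and put

$$K_X=(1-\gamma)\sum_{i\ge0}\gamma^iP_X^i=(1-\gamma)(I-\gamma P_X)^{-1}.$$

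Let $\rho(X,Y)$ be the largest total variation distance between corresponding rows of $K_X$ and $K_Y$.

**Far patterns have different matrices.** Fix distinct $X,Y\in F$. Draw independent $T_1,T_2$ with $\Pr[T_j=i]=(1-\gamma)\gamma^i$ for $i\ge0$. Present $X$ in rounds $0,\dots,T_1$, and afterwards present either $X$ or $Y$. Let $E$ be the event that the output vectors in rounds $T_1$ and $T_1+1+T_2$ are equal.

We have $\Pr[T_j<t_p]\le1/20$ and $\Pr[T_j\ge60t_p]\le e^{-3}<1/20$. So with probability at least $0.8$, the sequence is well-behaved and both observed rounds are settled and lie in the first window. Since $\delta\le1/4$, we get $\Pr[E]\ge0.6$ when the second pattern is $X$, and $\Pr[E]\le0.4$ when it is $Y$.

For a fixed wiring, the two experiments have the same distribution through round $T_1+1$. Given the state $s$ in that round, the final state has law $K_X(s,\cdot)$ or $K_Y(s,\cdot)$. Therefore $\mathbb E\,\rho(X,Y)\ge1/5$, and $\rho(X,Y)>1/10$ with probability at least $1/10$ over the wiring.

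Sample $m=\lceil14H\rceil$ wirings independently. As $2^{2H}0.9^m<1$, we can fix a sample in which every pair from $F$ has $\rho>1/10$ under some wiring. Under that wiring, some entry of $K_X$ differs from the same entry of $K_Y$ by more than $1/(5S)$.

**There are few different matrices.** Fix a wiring, and set $y_v=\exp((AX)_v)$ and $c_{v,s}=\exp((Ws)_v-\beta_v)$. By (1),

$$P_X(s,s')=\prod_v\frac{(c_{v,s}y_v)^{s'_v}}{1+c_{v,s}y_v}.$$

Thus $P_X=G^{-1}Q$, where $G$ is diagonal and positive, and the entries of $G$ and $Q$ are polynomials of degree at most $N$ in $y$. It follows that

$$K_X=(1-\gamma)(G-\gamma Q)^{-1}G.$$

By Cramer's rule, each entry is a ratio of polynomials of degree at most $NS$, with denominator $\det(G-\gamma Q)$. This denominator is positive, because $\det(I-zP_X)$ equals $1$ at $z=0$ and does not vanish for $0\le z<1$.

Compare each entry with each multiple of $1/(5S)$ in $[0,1]$. These comparisons are the signs of $S^2(5S+1)\le6S^3$ polynomials of degree at most $NS$. By the first part, the signs over all sampled wirings identify $X\in F$.

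Wirings with the same projection share the same $N$ variables $y$. If projection $a$ occurs $m_a\ge1$ times in the sample, Fact 11 allows at most $(48eS^4m_a)^N$ sign vectors for it. Multiplying over the projections and using concavity of the logarithm gives

$$3D\le RN\big(4N+8+\log(1+m/R)\big).$$

Hence $h=O\big(N(N+\log(2+h))\big)$, which implies $N=\Omega(\sqrt h)$. ◀

### 3.3 Small Failure Probability

We now prove Theorem 8(3). The network carries only $N$ bits from one block of rounds to the next. We show that this lets it see past our partition on only a few coordinates. We then refine each coordinate by a random amount, which determines the whole run with noticeable probability.

**Parameters.** We may assume $L\ge6$. For smaller $L$, the claim follows from parts (1) and (2): the quantity $(H^2/t_p)^{1/3}$ is at most $H/t_p+\sqrt H$, and it is also $O(H/\log H)$.

Let $b=\lfloor cH/N\rfloor$. By part (2), we can choose the absolute constant $c>0$ so that $b\le N$ and $7Nb<D$. If $b<\log H+2$, then $N=\Omega(H/\log H)=\Omega(H^{5/6})$, which suffices since $L\le\sqrt H$. So assume $b\ge\log H+2$. Then

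$$J=\lfloor\log(Nb)\rfloor+2\le b.$$

We also have $T>b$, since otherwise (2) would give $3Nb\ge D$. Extend each run to $B=\lceil T/b\rceil\le2T/b$ *blocks* of $b$ rounds.

**Plans.** A *plan* is a vector $\pi$ of $N$ positive integers with sum $|\pi|\le5N$. Its *steps* are the pairs $(i,v)$ with $1\le i\le\pi_v$, in lexicographic order. Starting from $\mathcal P_{2b}$, step $(i,v)$ splits every cell $b$ times on $v$. In total there are at most $7Nb<D$ splits, so every final cell has at least eight points.

Fix $X$ and $\omega$. Step $(i,v)$ is a *survival* if, after that step, some query on $v$ from the run of $X$ is open on the cell of $X$. The plan *closes* $(X,\omega)$ if all queries of the run are closed on the final cell. Put

$$\ell=16BN/b.$$

▷ **Claim 12.** For every $\omega$, at least half of the patterns $X\in F$ have at most $\ell$ survivals under every plan.

Proof. Fix a block. Its *record* on $X$ consists of the state at its start and the $b$ states that follow. For each of the $2^N$ starting states, the block is a $b$-round protocol. By Lemma 9, there are at most $2^NJ|\mathcal P_{2b}|$ pairs consisting of a cell of $\mathcal P_{2b}$ and a record occurring in that cell.

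Fix such a pair and a plan. The record specifies $b$ queries on each coordinate. Keep these queries fixed, and choose a uniform point of the cell. A step on $v$ divides the current cell into $8^b$ equal consecutive parts, and the fixed queries on $v$ are open on at most $b$ of them. So, conditioned on the earlier steps, they cause a survival with probability at most $b8^{-b}\le4^{-b}$. They therefore cause at least $u$ survivals for at most a $2^{5N}4^{-bu}$ fraction of the cell.

Let $Z(X)$ be the maximum, over all plans, of the number of survivals caused by the queries of $X$ in this block. There are $\binom{5N}{N}\le2^{5N}$ plans, and $J\le2^N$. Summing over plans and pairs gives, for uniform $X\in F$,

$$\Pr[Z\ge u]\le J\,2^{11N}4^{-bu}\le4^{6N-bu}.$$

Hence $\mathbb EZ\le6N/b+4/3\le8N/b$. Every survival is caused by some block. Summing over the $B$ blocks and applying Markov's inequality proves the claim. ◁

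▷ **Claim 13.** Suppose that $\ell\le N$ and that $(X,\omega)$ has at most $\ell$ survivals under every plan. Then

$$\sum_{\pi\text{ closing }(X,\omega)}2^{-|\pi|}\ge2^{-\ell-1}.$$

Proof. We generate a plan at random. Initially all coordinates are active. In sweep $i=1,2,\dots$, perform step $(i,v)$ for each active $v$ in increasing order. If the step is a survival, keep $v$ active. Otherwise toss a fair coin, and retire $v$ on tails. Abort if some coordinate is still active after $5N$ steps.

If the process aborts, its $5N$ steps form a plan, so at most $N$ of them were survivals. It then made at least $4N$ tosses and saw fewer than $N$ tails. This has probability at most $1/2$.

Otherwise the resulting plan closes $(X,\omega)$, because a coordinate is retired only when all its queries are closed. A given plan $\pi$ determines all the tosses, and there are at least $|\pi|-\ell$ of them. So it is produced with probability at most $2^{\ell-|\pi|}$. Summing over the closing plans proves the claim. ◁

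**Proof of Theorem 8(3).** Suppose first that $\ell\le N$. The weights $2^{-|\pi|}$ sum to at most $1$. By Claims 12 and 13, some single plan therefore closes $(X,\omega)$ with probability at least $2^{-\ell-2}$, over $\omega$ and uniform $X\in F$.

Assign to each $X$ a partner $X'\ne X$ in its final cell under this plan. Whenever the plan closes $(X,\omega)$, the patterns $X$ and $X'$ have the same run. Lemma 7 gives $2^{-\ell-2}\le2\delta$, so $\ell\ge L-3\ge L/2$.

If instead $\ell>N$, then part (2) gives $\ell=\Omega(\sqrt H)=\Omega(L)$. In both cases

$$\Omega(L)\le\ell\le\frac{32TN}{b^2}=O\!\left(\frac{t_pN^3}{H^2}\right),$$

as required. ◀

## 4 A Matching Network

At most $r=t_m/t_p+2$ presentations meet any window. In this section we set

$$\varepsilon=\frac{\delta}{2r^2},\qquad h_0=\frac H{\lceil\varepsilon R\rceil},\qquad m=\lceil128\ln(1/\varepsilon)\rceil .$$

▶ **Theorem 14.** *If $t_p\ge C\log H$, there is a clustering network with $R$ projections, no other random weights or biases, and size*

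$$O\!\left(\frac{h_0}{t_p}+\Big(\frac{h_0^2m}{t_p}\Big)^{1/3}+\sqrt{h_0}+m\log(Hm)+km+k^2\right).$$

The network has three layers. The first packs a long sketch of the input into the potentials of a few *sensor* neurons. The second uses firing noise to choose a short fingerprint from this sketch. The third maps fingerprints to outputs.

Call two patterns *near* if $\mathcal{RD}\le2\Delta/\alpha$, and *distant* if $\mathcal{RD}\ge\Delta/2$. Within a window, patterns with the same center are near, and patterns with different centers are distant.

### 4.1 Layer 1: Packed Projection

**Layer Description.** Each sensor $i$ has $b$ *positions* $(i,j)$, for $0\le j<b$. Let $M$ be the total number of positions. A *table* assigns a vector $a_{ij}\in\{0,1\}^n$ to each position. The input contributes to sensor $i$ the potential

$$V_i(X)=\sum_{j<b}2^j\langle a_{ij},X\rangle .$$

This uses only nonnegative weights, and $0\le V_i(X)<2^{b'}$ for $b'=b+\lceil\log p\rceil$. Note that $p\le H$.

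Let $\phi_{ij}(X)=V_i(X)/2^{j+1}\bmod1$. The *symbol* of $X$ at $(i,j)$ is $\lfloor8\phi_{ij}(X)\rfloor\in\mathbb Z_8$. It consists of bits $j,j-1,j-2$ of $V_i(X)$, where bits of negative index are zero. Two symbols *agree* if they differ by at most one modulo $8$.

A table is *good* for a near pair if their symbols disagree in at most $M/8$ positions. It is good for a distant pair if they disagree in at least $M/4$ positions.

**Layer Analysis.**

▶ **Lemma 15.** *If $M\ge M_0:=100(2h_0+\log(e/\varepsilon))$, there are $R$ tables such that, for every near or distant pair, fewer than $\varepsilon R$ of them are not good.*

**Proof.** Draw all entries independently, each equal to $1$ with probability $q=\min\{1/2,\,1/(\Delta p)\}$. Fix a pair and let $z=X-Y$. Write $\|\cdot\|$ for the distance to the nearest integer. By linearity, the symbols at $(i,j)$ agree if $\|\phi_{ij}(z)\|\le1/8$ and disagree if $\|\phi_{ij}(z)\|\ge1/4$. Moreover,

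$$\phi_{ij}(z)=\sum_{j'\le j}2^{j'-j-1}\langle a_{ij'},z\rangle\pmod 1. \tag{3}$$

Suppose the pair is distant, and reveal the vectors $a_{ij}$ in lexicographic order. Given the earlier vectors, (3) takes one of two values that differ by $1/2$, according to the parity of $\langle a_{ij},z\rangle$. At least one of these values forces a disagreement. Each parity has probability at least

$$\tfrac12\big(1-(1-2q)^{\|z\|_1}\big)\ge\tfrac12(1-e^{-1})>0.31 .$$

So the number of disagreements dominates $\mathrm{Bin}(M,0.31)$. By Hoeffding's inequality, it is below $M/4$ with probability at most $e^{-0.0072M}\le2^{-M/100}$.

Suppose the pair is near. Summing the geometric series in (3) gives

$$\sum_{i,j}\|\phi_{ij}(z)\|\le\sum_{i,j}\langle a_{ij},|z|\rangle .$$

The right side is binomial with mean at most $2M/\alpha\le M/500$. By a Chernoff bound, it exceeds $M/64$ with probability at most $2^{-M/64}$. When it does not, there are at most $M/8$ disagreements.

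Now draw $R$ independent tables and let $s=\lceil\varepsilon R\rceil$. For a fixed pair, at least $s$ tables fail with probability at most

$$\binom Rs2^{-sM/100}\le\big((e/\varepsilon)2^{-M/100}\big)^s\le2^{-2H}.$$

There are fewer than $2^{2H}$ pairs of distinct patterns, and $s-1<\varepsilon R$. The lemma follows. ◀

Fix these tables. The wiring chooses one of them uniformly, so for $R=1$ it is deterministic.

### 4.2 Layer 2: Sampling via Firing Noise

**Fingerprints.** Divide the sensors into $g$ groups of $G$ sensors each, where $G$ and $b$ are powers of two. A *seed* of $gu\log(Gb)$ uniform bits selects $u$ independent uniform positions in each group. We will have $gu\ge m$.

The *fingerprint* of a pattern is the list of its symbols at these $gu$ positions. Two fingerprints *match* if fewer than a $3/16$ fraction of their symbols disagree.

▶ **Corollary 16.** *For any fixed window, with probability at least $1-\delta/2$ over the table and the seed, two patterns of the window have matching fingerprints exactly when they have the same center.*

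**Proof.** Fix a pair. The table is good for it except with probability $\varepsilon$. If it is good, the expected fraction of disagreeing samples is at most $1/8$ for a near pair and at least $1/4$ for a distant pair. By Hoeffding's inequality, the test errs with probability at most $e^{-gu/128}\le\varepsilon$. A union bound over at most $r^2/2$ pairs gives $r^2\varepsilon=\delta/2$. ◀

**Machines.** We describe the rest of the network as a *machine*. A machine has state bits, which it updates in *steps*. The update is a constant-depth threshold circuit with integer weights. It reads the state, the seed and the input, and its weights on the input are nonnegative. The next lemma is proved in Appendix A.

▶ **Lemma 17** (Simulation). *A machine with a total of $Z$ state bits, seed bits and gates can be implemented by $O(Z)$ neurons with fixed weights. For every round $\tau_0$, the seed in round $\tau_0+1$ is uniform. With probability at least $1-\delta/2$, the following hold until round $\tau_0+t_p+t_m$.*

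- *The seed keeps that value.*
- *From round $\tau_0+O(1)$ on, the network executes the machine from some state, taking $O(1)$ rounds per step.*
- *An input change during a step can corrupt only those state bits whose update circuit reads the input.*

The starting state in this lemma is arbitrary, so our machine must recover from any state. For counters we use *rings*. A ring of length $z\ge2$ has bits $c_1,\dots,c_z$. An update copies $c_i$ to $c_{i+1}$, and sets $c_1=1$ exactly when $c_1,\dots,c_{z-1}$ were all zero. From any state, the first $z-1$ bits become zero within $z-1$ updates. From the next update on, a single $1$ circulates.

**Layer Description.** A ring of length $b'+2$ divides the steps into *passes*. A second ring, of length $u+1$, advances at the end of each pass and divides the passes into *cycles*. Each group has a $b'$-bit register.

In each of the first $u$ passes of a cycle, every group reads its next sampled position $(i,j)$ as follows.

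1. In one step, it clears its register.
2. For $a=b'-1,\dots,0$, it spends one step on bit $a$. Each sensor $i'$ of the group is a gate that tests whether $V_{i'}(X)\ge\text{register}+2^a$. The answer of the selected sensor $i$ becomes bit $a$ of the register.
3. In one step, it copies bits $j,j-1,j-2$ of the register into the appropriate place in a buffer $\Phi$.

The test in item 2 is a single threshold gate, since the first ring encodes $a$ by a single active bit. Selecting a sensor, a register bit, or the current part of the seed takes one AND gate per candidate, followed by an OR gate. The layer therefore has constant depth and uses

$$O\big(gG+gb'+gu\log(2Gb)\big) \tag{4}$$

bits and gates. Only the register updates read the input.

Item 2 is a binary search for $V_i(X)$. Thus, if the input is $X$ throughout a cycle, the buffer ends that cycle holding the fingerprint of $X$.

### 4.3 Layer 3: Mapping Fingerprints to Outputs

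**Layer Description.** The machine keeps the buffer $\Phi^-$ from the previous cycle. It also has $k$ *slots*, each with a stored fingerprint and an output bit. For every two slots, one bit records which of them *beats* the other. Slots are ranked by the number of slots they beat, with ties broken by index.

In the last step of a cycle the machine sets $\Phi^-\leftarrow\Phi$. If the two were already equal, it also *accepts* $\Phi$, as follows.

1. It chooses the highest-ranked slot that matches $\Phi$. If none matches, it chooses the lowest-ranked slot.
2. It stores $\Phi$ in the chosen slot and makes that slot beat all others.
3. It turns on the output of that slot and turns off all other outputs.

A match test takes $O(gu)$ gates, and comparing the ranks of two slots takes one gate. The layer has constant depth and size $O(kgu+k^2)$.

### 4.4 Correctness

Fix a window. Let $\tau_0$ be the later of two rounds: the start of the first presentation meeting the window, and the round $t_p$ before the window starts. From $\tau_0$ to the end of the window, every input is a pattern of the window. Every settled round of the window is at least $\tau_0+t_p$.

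Condition on the events of Corollary 16 and Lemma 17, which hold together with probability at least $1-\delta$. For an absolute constant $C_1$ and $\Gamma=C_1ub'$, both rings work correctly from round $\tau_0+\Gamma$ on, and each cycle then lasts at most $\Gamma$ rounds. Call a cycle *regular* if it starts at or after round $\tau_0+\Gamma$ and ends by the end of the window. We will ensure that $4\Gamma\le t_p$.

▷ **Claim 18.** From the second regular cycle on, every fingerprint accepted in a regular cycle belongs to a pattern of the window. Two such acceptances choose the same slot exactly when their patterns have the same center.

Proof. Two consecutive cycles contain at most one input change, so the input is constant in at least one of them. An accepted buffer equals the result of both cycles. This proves the first statement.

Call a slot *fresh* once one of these acceptances has chosen it, and *stale* before that. Every fresh slot beats every stale slot. If $s$ slots are stale, then each fresh slot beats at least $s$ slots and each stale slot beats at most $s-1$. So fresh slots outrank stale ones.

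We show by induction that each center accepted so far has its own fresh slot, which holds the fingerprint of one of its patterns, and that there are no other fresh slots. Consider the next acceptance.

If its center has been accepted before, then by Corollary 16 that center's slot is the only fresh slot that matches. It outranks any stale match, so it is chosen again.

If the center is new, then no fresh slot matches, and fewer than $k$ slots are fresh. Every matching slot is stale, and so is the lowest-ranked slot. Hence a stale slot is chosen, which completes the induction. ◁

**Proof of Theorem 14.** Let $\tau$ be a settled round of the window, with input $X$. The last two cycles completed by round $\tau$ start no earlier than $\tau-3\Gamma\ge\tau_0+\Gamma$. They are regular, and their input is $X$ throughout. So the last one accepted the fingerprint of $X$, and exactly the output of the chosen slot fires in round $\tau$.

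Patterns with $\mathcal{RD}\le\Delta/\alpha$ have the same center, and patterns with $\mathcal{RD}\ge\Delta$ do not. Claim 18 now gives all the conditions of Definition 2.

It remains to choose the parameters. Let $b$ be the largest power of two with

$$b\le\max\Big\{1,\ \min\big\{t_p/C,\ (h_0t_p/m)^{1/3},\ \sqrt{h_0}\big\}\Big\},$$

and set

$$u=\min\{m,\lfloor t_p/(4C_1b')\rfloor\},\qquad g=\lceil m/u\rceil.$$

Let $G$ be the least power of two with $gGb\ge M_0$. Since $b'\le3t_p/C$, taking $C\ge12C_1$ gives $u\ge1$. We then have $4\Gamma\le t_p$ and $m\le gu\le2m$.

The terms of (4) satisfy

$$gG=O(h_0/b+m),\qquad gb'=O(b'+mb'^2/t_p),\qquad gu\log(2Gb)=O(m\log(Hm)).$$

By the choice of $b$,

$$h_0/b=O\big(h_0/t_p+(h_0^2m/t_p)^{1/3}+\sqrt{h_0}\big).$$

Since $b'=O(b+\log H)$ and $t_p\ge\log H$, we also have

$$gb'=O\big(\sqrt{h_0}+(h_0^2m/t_p)^{1/3}+m\log H\big).$$

Adding $O(km+k^2)$ for the third layer gives the stated size. ◀

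**Proof of Theorems 4 and 5.** Under the assumptions of Theorem 4, we have $h_0=H$ and $m=O(L)$, and the last three terms of Theorem 14 are $O(\sqrt H)$. The three parts of Theorem 8 give the matching lower bound.

Under the assumptions of Theorem 5, we have $m=O(1)$, $h_0=O(H/R)$ and $\log H\le\sqrt{H/R}$. Also $(h_0^2/t_p)^{1/3}\le h_0/t_p+\sqrt{h_0}$. So Theorem 14 matches parts (1) and (2) of Theorem 8. ◀

## References

1. Jon L. Bentley. Multidimensional binary search trees used for associative searching. *Communications of the ACM*, 18(9), 1975.
2. David Blackwell. Discrete dynamic programming. *Annals of Mathematical Statistics*, 33(2), 1962.
3. Allan Borodin and Stephen Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM Journal on Computing*, 11(2), 1982.
4. Sophie J. C. Caron, Vanessa Ruta, L. F. Abbott, and Richard Axel. Random convergence of olfactory inputs in the Drosophila mushroom body. *Nature*, 497, 2013.
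5. Paul W. Goldberg and Mark R. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.
6. Yael Hitron, Nancy Lynch, Cameron Musco, and Merav Parter. Random sketching, clustering, and short-term memory in spiking neural networks. In *ITCS*, 2020.
7. Yael Hitron, Cameron Musco, and Merav Parter. Spiking neural networks through the lens of streaming algorithms. In *DISC*, 2020. arXiv:2010.01423.
8. Pascal Koiran and Eduardo D. Sontag. Vapnik-Chervonenkis dimension of recurrent neural networks. *Discrete Applied Mathematics*, 86(1), 1998.
9. Eyal Kushilevitz, Rafail Ostrovsky, and Yuval Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM Journal on Computing*, 30(2), 2000.
10. Nancy Lynch, Cameron Musco, and Merav Parter. Neuro-RAM unit with applications to similarity testing and compression in spiking neural networks. In *DISC*, 2017. arXiv:1706.01382.
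11. Ilan Newman. Private vs. common random bits in communication complexity. *Information Processing Letters*, 39(2), 1991.
12. Hugh E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 133(1), 1968.
13. David Zuckerman. Randomness-optimal oblivious sampling. *Random Structures & Algorithms*, 11(4), 1997.

## A Additional Proofs

### A.1 Proof of Lemma 6

Let $q=\lfloor n/p\rfloor\ge2$. Encode a word in $[q]^p$ as a pattern with a single $1$ in each of $p$ disjoint blocks of $q$ coordinates. Words at Hamming distance at least $p/4$ give patterns at relative distance at least $1/2$.

A Hamming ball of radius $p/4$ contains at most $2^{0.812p}(q-1)^{p/4}\le q^{5p/6}$ words. A greedy choice therefore yields at least $q^{p/6}$ words at pairwise distance at least $p/4$. Finally, $H\le p\log(e(q+1))\le4p\log q$, so $q^{p/6}\ge2^{H/24}\ge8^D$. ◀

### A.2 Proof of Lemma 17

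Let $\Lambda$ be a large number, and put $\eta=\sigma(-\Lambda)$.

**Gates.** Give each threshold gate integer weights and a half-integer bias, and multiply these by $\Lambda$. The resulting neuron deviates from its gate with probability at most $e^{-\Lambda/2}$ per round. Give each such neuron an inhibitory twin with the same incoming weights and bias, and let all negative outgoing weights leave from the twin. In a round with no deviation, the twins agree.

**Seed bits.** Each seed bit is an excitatory neuron $y$ with its own inhibitory neuron $y'$. The neuron $y'$ has bias $-\Lambda$ and no incoming edges, so it fires independently with probability $1-\eta$ in every round after round $0$. The neuron $y$ has bias $0$, an edge of weight $-\Lambda$ from $y'$, and a self-loop of weight $w$.

Both neurons are silent in round $0$, so $y$ is a fair coin in round $1$. From then on it is a two-state Markov chain with

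$$\Pr[0\to1]=(1-\eta)\eta+\eta/2,\qquad \Pr[1\to0]=(1-\eta)\sigma(\Lambda-w)+\eta\,\sigma(-w).$$

The second probability is continuous in $w$. It exceeds the first at $w=0$ and tends to $0$ as $w\to\infty$. Choose $w>0$ to make the two equal. Then $y$ is uniform in every round after round $0$, and it changes with probability at most $2\eta$ per round. Different seed bits are independent of each other and of the choice of table. The circuit reads $y$ through a gate that copies it.

**State bits.** Let the update circuit have depth $d$. A ring of $d+2$ gates, updated every round, supplies a *tick* once every $d+2$ rounds. For a state bit $s$ whose new value is computed by gate $f$, add the gates

$$\mathrm{set}=\mathrm{tick}\wedge f,\qquad\mathrm{reset}=\mathrm{tick}\wedge\neg f,$$

and let $s$ fire when $s+\mathrm{set}-\mathrm{reset}\ge1$ held in the previous round.

A tick in round $\tau$ loads a new state in round $\tau+2$, and the state does not change otherwise. The circuit has $d$ rounds to evaluate this state before the next tick. Thus, once the ring has stabilized, each period executes one step of the machine. Gates with no path from the input are evaluated correctly even if the input changes during the step.

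**Failure probability.** There are $O(Z)$ neurons. Over $t_p+t_m$ rounds, a gate deviates or a seed bit changes with probability $O\big(Z(t_p+t_m)e^{-\Lambda/2}\big)$. Choosing $\Lambda$ large enough makes this at most $\delta/2$, without affecting the size. ◀
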